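# Rate control with direct feedback: safe gain rules, mean delays and stability

Claude

*Autonomous unpublished manuscript*

This paper asks how the gains of the Kelly–Maulloo–Tan rate control algorithms may be chosen when each resource signals straight to its users, so that a route has several constant loop delays and no round-trip time. We consider rules that bound a gain in terms of local data, do not depend on the unit of time, and leave undelayed controllers unrestricted. Such a rule excludes growing modes of the linearized system on every network if and only if it is at least as strict as some member of an explicit one-parameter family. No rule is best. For the product of loop gain and largest delay the exact threshold is $\pi/2$, as with round-trip feedback. For the mean delay it is $1.38005\ldots$, and it falls to $1.2503\ldots$ if other controllers may use the first rule. The constant $1.38005\ldots$ also governs the nonlinear algorithms: if the mean-delay bound holds with worst-case coefficients over a box containing the equilibrium, then every trajectory that approaches the box converges.

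Keywords: backward congestion notification, decentralized control, fractional derivative, numerical range, proportional fairness, time lags.

## Introduction

Kelly, Maulloo and Tan [1] described primal and dual algorithms for sharing the capacity of a network, and proved them globally stable in the absence of delay. They also gave a lagged model, in which a change of rate takes time $d(j,r)$ to travel from user $r$ to resource $j$, and a congestion signal takes the same time to come back. They expressed its stability through the spectral radius of a large matrix, and raised the topic of matching gains to delays.

The theory that followed studied a different model. In the Internet a signal travels on to the receiver and returns with an acknowledgement, so forward and backward delays add up to the same round-trip time at every resource of a route. Using this identity Johari and Tan [2], Massoulié [3], Vinnicombe [4] and Paganini et al. [5] obtained conditions that each controller can check for itself. The sharp form, due to Vinnicombe, is that loop gain times round-trip time should be less than $\pi/2$. For dual algorithms the same constant appears with the mean round-trip time of the traffic through a resource [6].

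The identity fails in the model of [1], where a near resource is heard sooner than a distant one. It also fails for the backward congestion notification used in Ethernet networks [7], [8]. A controller then faces a distribution of loop delays. Must it be as cautious as the longest of them suggests, or may it use an average? More generally, *what are all the local rules for choosing gains that are safe on every network?* We have not found this question in the literature. We answer it for the linearized algorithms, among rules that are independent of the unit of time and do not restrict undelayed controllers, and we extend the rule based on mean delay to the nonlinear algorithms.

Several earlier results are close. Low and Lapsley [9] allow arbitrary bounded delays in a dual algorithm, with a step size that depends on network-wide quantities. Global stability with heterogeneous round-trip times has been proved under delay-independent conditions by Ying et al. [10], and under delay-dependent conditions by Papachristodoulou and Peet [11]. Our sufficient conditions use the idea, from Vinnicombe [4], Lestas and Vinnicombe [12], [13] and Pates and Vinnicombe [14], of enclosing the spectrum of a network in a convex hull of locally defined sets. We combine it with a positive real multiplier, as do Pates and Mallada [15]. Converse results for multipliers in other feedback problems are given by Ringh et al. [16]. Our nonlinear argument rests on the inequality of Zames and Falb [17] for monotone functions. What we add is the converse for rate control networks, the resulting classification and exact constants, and the observation that a derivative of order one half carries the mean-delay constant to the nonlinear system without loss.

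The next section sets out the model and the results. The three sections after it treat the classification, the exact constants and global stability. We finish with a small example and some open issues.

## Outline of results

### The basic model

Let $J$ be a finite set of resources and $R$ a finite set of routes. Each route uses a non-empty subset of $J$, several routes may use the same subset, and every resource is used. For $j\in r$ let $f_{jr}\ge0$ be the delay from user $r$ to resource $j$, let $b_{jr}\geq0$ be the delay back, and call $T_{jr}=f_{jr}+b_{jr}$ the *loop delay*. The model of [1] has $f_{jr}=b_{jr}$. Round-trip feedback has $T_{jr}$ independent of $j$. We assume neither.

The primal algorithm is
$$\dot x_r(t)=\kappa_r\Big(w_r-x_r(t)\sum_{j\in r}\mu_j(t-b_{jr})\Big),\qquad \mu_j(t)=p_j\Big(\sum_{s:j\in s}x_s(t-f_{js})\Big),\tag{1}$$
and the dual algorithm is
$$\dot\mu_j(t)=\kappa_j\Big(\sum_{r:j\in r}x_r(t-f_{jr})-q_j(\mu_j(t))\Big),\qquad x_r(t)=\frac{w_r}{\sum_{k\in r}\mu_k(t-b_{kr})}.\tag{2}$$
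The gains and the $w_r$ are positive, and $p_j$, $q_j$ are continuously differentiable. Each $p_j$ is non-negative, non-decreasing and not identically zero, while $q_j(0)=0$ and $q_j'>0$. Each system has a unique equilibrium, which does not depend on the delays [1]. Symbols without a time argument denote equilibrium values, and $y_j=\sum_{r:j\in r}x_r$, $\lambda_r=\sum_{j\in r}\mu_j$.

Put $x_r(t)=x_r(1+v_r(t))$. The linearization of (1) is
$$\dot v_r(t)=-a_rv_r(t)-\kappa_r\sum_{j\in r}g_j\sum_{s:j\in s}\frac{x_s}{y_j}\,v_s(t-b_{jr}-f_{js}),\tag{3}$$
where $a_r=\kappa_r\lambda_r$ and $g_j=y_jp_j'(y_j)$. The linearization of (2) has the same form, with routes and resources interchanged, $f$ and $b$ interchanged, and $(x_r,y_j,g_j,\kappa_r,a_r)$ replaced by $(\mu_j,\lambda_r,x_r,\kappa_j/\mu_j,\kappa_jq_j')$. We use the language of the primal algorithm for both.

Resources with $g_j=0$ may be deleted from (3), as may any route left empty, which simply decays. Conversely, every system (3) with positive $x_r,g_j,\kappa_r,a_r$ arises from both algorithms. For (2), choose $w_r$, and the value and slope of $q_j$ at the equilibrium, to match. For (1), choose $p_j$ with slope $g_j/y_j$ and a small value at $y_j$. Then give each route a private resource, of zero slope at equilibrium, whose price brings $\lambda_r$ up to $a_r/\kappa_r$, and set $w_r=x_r\lambda_r$.

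### Gain rules

The *loop gain* of route $r$ is $G_r=\kappa_r\sum_{j\in r}g_j$. Its *profile* is the list
$$P_r=\big(\rho_r;\ (\gamma_{jr},f_{jr},b_{jr}),\ j\in r\big),\qquad \rho_r=\frac{a_r}{G_r},\qquad \gamma_{jr}=\frac{g_j}{\sum_{k\in r}g_k}.$$
A general profile $P$ consists of a number $\rho>0$ and a finite list of positive weights $\gamma_k$, with sum one, and delays $f_k,b_k\geq0$. Write $T_k=f_k+b_k$, and let $\omega P$ be the profile with all delays multiplied by $\omega$.

A *gain rule* is a function $D$ from profiles to $[0,\infty]$ such that $D(\omega P)=\omega D(P)$ for $\omega>0$, and $D(P)=0$ when all the delays in $P$ vanish. Think of $D(P)$ as an effective delay. A network *obeys* the rule if
$$G_rD(P_r)<1\quad\text{for all }r.$$
The rule is *safe* if no system (3) that obeys it has a characteristic root with positive real part. The value $\infty$ lets us restrict attention to a class of delays, such as those with $f=b$.

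For $0\le\phi<\pi/2$ and $\omega>0$ let
$$C=\sum_k\gamma_k\cos(\omega T_k-\phi),\qquad S=\sum_k\gamma_k\sin(\omega T_k-\phi),$$
and define
$$D_\phi(P)=\sup_{\omega:\ C+2\rho\cos\phi<1}\ \frac{\Big(S+\sqrt{1-(C+2\rho\cos\phi)^2}\Big)^+}{2\omega\cos\phi},\tag{4}$$
where an empty supremum is zero. Each $D_\phi$ is a gain rule. We shall prove that *$D$ is safe if and only if $D\ge D_\phi$ for some $\phi$*. Thus the designers of a network must agree on one angle, and the best they can then do is given by (4). It does not help a controller to know how its loop delays divide into forward and backward parts.

### Three constants

Let $T_r^{\max}=\max_{j\in r}T_{jr}$ and $\bar T_r=\sum_{j\in r}\gamma_{jr}T_{jr}$, and define
$$c_*=\inf_{\theta>0}\frac{\theta}{1-\cos\theta}=1.38005\ldots,\qquad c_0=\frac{4\pi}{\pi^2+4}\,c_*=1.2503\ldots$$
The rule $G_rT_r^{\max}<\pi/2$ is safe, so a primal controller tuned to its round-trip time can hear from any of its resources early without loss of local stability.

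The rule $G_r\bar T_r<c_*$ is also safe. For the primal and dual algorithms it reads, respectively,
$$\kappa_r\sum_{j\in r}y_jp_j'T_{jr}<c_*\qquad\text{and}\qquad \frac{\kappa_j}{\mu_j}\sum_{r:j\in r}x_rT_{jr}<c_*.\tag{5}$$
When the sensitive resources of a route are close to its source, this allows a gain larger than the first rule does by an unbounded factor. Neither constant can be increased. In particular, the constant $\pi/2$ that goes with the mean delay under round-trip feedback is too large for direct feedback.

The two rules cannot be used together at full strength. If some controllers may use the first, the exact constant for the second is $c_0$.

Finally we show that (5), with worst-case values over a box in place of equilibrium values, controls the nonlinear systems (1) and (2) throughout that box.

## Safe gain rules

In this section we reduce the stability of (3) to a condition on a disc, and then construct an unstable network for any rule that does not dominate one of the rules (4).

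### The characteristic matrix

Substitute $v_r(t)=v_re^{zt}$ in (3), with $\operatorname{Re}z\ge0$, and put $\xi_j=(g_j/y_j)\sum_{s:j\in s}x_se^{-zf_{js}}v_s$. Eliminating $v$, we find that $z$ is a characteristic root if and only if $F(z)$ is singular. Here $F=\sum_rx_rF_r$ is the $J\times J$ matrix determined by
$$\xi^*F_r(z)\xi=\sum_{j\in r}\frac{|\xi_j|^2}{g_j}+\frac{\kappa_r}{z+a_r}\Big(\sum_{j\in r}\bar\xi_je^{-zf_{jr}}\Big)\Big(\sum_{j\in r}\xi_je^{-zb_{jr}}\Big).\tag{6}$$
Suppose $\xi_j=g_j^{1/2}\eta_j$ on $r$, where $\eta$ is a unit vector. At $z=i\omega$ the expression (6) equals $1+\zeta$, where
$$\zeta=\frac{(\eta^*\alpha)(\beta^*\eta)}{u},\qquad \alpha_k=\gamma_k^{1/2}e^{-i\omega f_k},\quad \beta_k=\gamma_k^{1/2}e^{i\omega b_k},\quad u=\rho+\frac{i\omega}{G}.\tag{7}$$

**Lemma 1** *Let $\alpha,\beta$ be unit vectors, $h=\beta^*\alpha$, $u\ne0$ and $0\le\phi<\pi/2$. Let $\zeta=(\eta^*\alpha)(\beta^*\eta)/u$. Then $\operatorname{Re}\,e^{i\phi}(1+\zeta)\ge0$ for all $\|\eta\|\le1$ if and only if*
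$$|2u\cos\phi+e^{i\phi}h|\ge1.\tag{8}$$
*The same is true with both inequalities strict.*

Proof. Put $m=e^{i\phi}/u$. Then $\operatorname{Re}\,e^{i\phi}\zeta=\eta^*W\eta$, where $W=(m\alpha\beta^*+\bar m\beta\alpha^*)/2$. This Hermitian matrix has rank at most two and trace $\operatorname{Re}(mh)$, and its square has trace $(\operatorname{Re}(m^2h^2)+|m|^2)/2$. Its non-zero eigenvalues are therefore the non-zero roots of
$$Q(t)=t^2-t\operatorname{Re}(mh)-|m|^2(1-|h|^2)/4 .$$
The roots satisfy $t_-\le0\le t_+$, and $t_-$ is the minimum of $\eta^*W\eta$ over the unit ball. Since $\cos\phi>0$, the numbers $t_-+\cos\phi$ and $Q(-\cos\phi)$ have the same sign. Finally $4|u|^2Q(-\cos\phi)=|2u\cos\phi+e^{i\phi}h|^2-1$. □

For the values in (7) we have $h=\sum_k\gamma_ke^{-i\omega T_k}$ and $e^{i\phi}h=C-iS$, so (8) becomes
$$(C+2\rho\cos\phi)^2+\Big(\frac{2\omega\cos\phi}{G}-S\Big)^2\ge1.\tag{9}$$

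### Tying resources together

Undelayed routes with high gain can impose any integer linear relations on the price fluctuations $\xi_j$.

**Lemma 2** *Let $F$ be the matrix of a system (3), and let $E$ be an integer matrix with rows indexed by $J$. Suppose that $\det(E^TF(z)E)$ vanishes at a point with $\operatorname{Re}z>0$, but not identically. Then one can add resources, and routes without delays, so that the enlarged system has a root with positive real part and the original routes keep their profiles and loop gains.*

Proof. Let $N=\max|E_{jl}|$. For each column $l$ add two groups, $(l,+)$ and $(l,-)$, of $N$ resources, each with $g=1$. For each pair consisting of a resource from $(l,+)$ and one from $(l,-)$, add a route through that pair. For each $j\in J$ add a route through $j$ and, for every $l$, through $|E_{jl}|$ resources of the group whose sign is opposite to that of $E_{jl}$.

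Let $B$ be the incidence matrix of the new routes, with a row for each. Then $B\xi=0$ precisely when there is a vector $t$ such that $\xi=\pm t_l$ on the group $(l,\pm)$ and $\xi=Et$ on $J$.

Give the new routes zero delays and $x=\varepsilon$, $\kappa=\varepsilon^{-2}$, $a=1$. The original routes keep their profiles and loop gains, and by (6) the new matrix is
$$F_\varepsilon(z)=(F(z)\oplus0)+\varepsilon\Lambda+\frac{B^TB}{\varepsilon(z+1)},$$
where $\Lambda$ is a constant diagonal matrix. Express this form in a real basis that begins with the basis of $\ker B$ just found, and multiply the remaining rows by $\varepsilon(z+1)$. As $\varepsilon\to0$ the matrix becomes block triangular, and its determinant tends to a positive multiple of $\det(E^TF(z)E)$, locally uniformly on $\operatorname{Re}z>0$. By Hurwitz's theorem $\det F_\varepsilon$ has a zero there for small $\varepsilon$. □

### The classification

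**Theorem 1** *A gain rule $D$ is safe if and only if there is an angle $\phi\in[0,\pi/2)$ such that $D(P)\ge D_\phi(P)$ for every profile $P$.*

Proof. *Sufficiency.* Suppose $G_rD_\phi(P_r)<1$ for every $r$. Then (9) holds for every route and every $\omega>0$: this is trivial if $C+2\rho\cos\phi\ge1$, and follows from (4) otherwise. By Lemma 1,
$$\operatorname{Re}\,e^{i\phi}\xi^*F(i\omega)\xi\ge0\qquad\text{for all }\xi\text{ and all }\omega>0.\tag{10}$$
Fix $\xi\neq0$ and consider $\operatorname{Re}\big(z^{2\phi/\pi}\xi^*F(z)\xi\big)$. This function is harmonic on the open right half-plane and continuous on its closure. It is non-negative on the imaginary axis, by (10) and the relation $F(\bar z)=\overline{F(z)}$. It is positive for large $|z|$, since $F(z)\to\operatorname{diag}(y_j/g_j)$ and $\phi<\pi/2$. By the minimum principle it is positive on the open half-plane, and so $F(z)$ is non-singular there.

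*Necessity.* Let $D$ be safe. We may suppose that $D$ is finite on some profile with a positive delay, for otherwise there is nothing to prove. Let $K$ be the set of values $\zeta$ in (7) obtained with $\omega=1$, any profile $P$, any $G>0$ with $GD(P)<1$, and any unit vector $\eta$.

We claim that $-1$ is not interior to the convex hull of $K$. If it were, it would be interior to the hull of finitely many points $\zeta_1,\dots,\zeta_n$ of $K$. Form $n$ routes on disjoint sets of resources, with the corresponding profiles and loop gains, by taking $\kappa=1$, $g_k=G\gamma_k$ and $a=\rho G$. There is then a vector $\xi$ such that $0$ is interior to the hull of the numbers $\xi^*F_r(i)\xi=1+\zeta_r$.

This remains true when $i$ is moved to a nearby point $z_0$ with $\operatorname{Re}z_0>0$, and $\xi$ to a nearby vector with rational real and imaginary parts. After scaling we may take $\xi=\xi'+i\xi''$ with $\xi',\xi''$ integral. The matrices $F_r$ do not involve the rates, so we can choose $x_r>0$ to make $\xi^*F(z_0)\xi=0$.

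Take two disjoint copies of this network, and let $E$ have columns $(\xi',\xi'')$ and $(-\xi'',\xi')$. Direct multiplication gives
$$\det\big(E^T(F\oplus F)E\big)=(\xi^*F\xi)\,(\xi^TF\bar\xi).$$
This vanishes at $z_0$ and has a positive limit as $z\to+\infty$. Lemma 2 now gives a network that obeys $D$ and has a root with positive real part. This contradiction proves the claim.

It follows that there is an angle $\phi$ with $\operatorname{Re}\,e^{i\phi}(1+\zeta)\ge0$ on $K$. The profiles with one resource and no delay give the points $1/(\rho+i/G)$, which fill the open fourth quadrant. Hence we may take $\phi\in[0,\pi/2]$. If $\phi=\pi/2$ then $\operatorname{Im}\zeta\le0$ on $K$. But a profile with finite $D$ and some $T_k>0$ can be rescaled to have $T_k=\pi$, and the $k$th coordinate vector then gives $\zeta=-\gamma_k/(\rho+i/G)$, whose imaginary part is positive. Thus $\phi<\pi/2$.

Since $\cos\phi>0$, the inequality $\operatorname{Re}\,e^{i\phi}(1+\zeta)\ge0$ extends from unit vectors $\eta$ to the unit ball. By Lemma 1, (9) holds at $\omega=1$ whenever $GD(P)<1$. Suppose $D(P)$ is finite and $C+2\rho\cos\phi<1$. The numbers $2\cos\phi/G$ fill the half-line above $2D(P)\cos\phi$. By (9) they avoid the open interval with centre $S$ and positive half-length $\sqrt{1-(C+2\rho\cos\phi)^2}$. Therefore
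$$2D(P)\cos\phi\ \ge\ S+\sqrt{1-(C+2\rho\cos\phi)^2}.$$
Applying this to $\omega P$ for every $\omega>0$ gives $D\ge D_\phi$. □

## Largest and mean delays

We now evaluate the classification for the two most natural effective delays, and then treat discrete time. We use the standard fact that an equilibrium of (1) or (2) is locally exponentially stable if all its characteristic roots have negative real part [18].

### Exact constants

**Theorem 2** *The equilibrium of (1) or (2) is locally exponentially stable under any one of the following conditions:*

*(i) $G_rT_r^{\max}<\pi/2$ for all $r$;*

*(ii) $G_r\bar T_r<c_*$ for all $r$;*

*(iii) each $r$ satisfies at least one of $G_rT_r^{\max}<\pi/2$ and $G_r\bar T_r<c_0$.*

*If $\pi/2$ in (i), $c_*$ in (ii) or $c_0$ in (iii) is increased, then some network with $f=b$ satisfies the condition and has a root with positive real part.*

Proof. *Sufficiency.* Define
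$$\bar D_\phi(P)=\sup_{\omega>0}\frac{S+\sqrt{1-(C^+)^2}}{2\omega\cos\phi}\ \ge\ D_\phi(P).$$
If $G_r\bar D_\phi(P_r)<1$ for all $r$ then (9) is strict for all $\omega>0$, so $F(i\omega)$ is non-singular for $\omega\ne0$. Also $F(0)$ is positive definite. Together with Theorem 1, this shows that all roots have negative real part.

For any $\psi\in(0,\pi/2]$ we have $\sqrt{1-(C^+)^2}\,\sin\psi+C\cos\psi\le1$. Hence
$$\frac{S+\sqrt{1-(C^+)^2}}{2\omega\cos\phi}\le\frac{1-C\cos\psi+S\sin\psi}{2\omega\cos\phi\sin\psi}=\sum_k\gamma_k\frac{\sin^2\big((\omega T_k-\phi+\psi)/2\big)}{\omega\cos\phi\sin\psi}.\tag{11}$$
For $\phi>0$ take $\psi=\phi$ and use $1-\cos\theta\le\theta/c_*$, to obtain
$$\bar D_\phi\le\frac{\bar T}{c_*\sin2\phi}.\tag{12}$$
The choice $\phi=\pi/4$ proves (ii).

Now let $\phi=\phi_0=\arctan(2/\pi)$, so that $c_*\sin2\phi_0=c_0$. In view of (12), both (i) and (iii) will follow from $\bar D_{\phi_0}\le T^{\max}\tan\phi_0$. Put $\Theta=\omega T^{\max}$. By (11) it is enough to find $\psi$ with
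$$\sin^2\big((\theta-\phi+\psi)/2\big)\le\Theta\sin\phi\sin\psi\qquad\text{for }0\le\theta\le\Theta.\tag{13}$$
The function $\sin(\Theta-\phi)$ is concave on $[\phi,\phi+\pi/2]$, and its tangent at $\Theta=\pi/2$ is the line $\Theta\sin\phi$. So $\sin(\Theta-\phi)\le\Theta\sin\phi$ on that interval. There are three cases.

- If $\Theta\le2\phi$, take $\psi=\phi$. The left side of (13) is at most $\Theta^2/4\le\Theta\phi/2$, and $\phi/2<0.285<4/(\pi^2+4)=\sin^2\phi$.
- If $2\phi\le\Theta\le\phi+\pi/2$, take $\psi=\Theta-\phi$. The angle on the left of (13) lies in $[0,\psi]$, and $\sin\psi\le\Theta\sin\phi$.
- If $\Theta\ge\phi+\pi/2$, take $\psi=\pi/2$ and note that $1\le(\phi+\pi/2)\sin\phi$.

*Sharpness.* Let $D$ be a safe rule that does not depend on $\rho$ and is infinite unless $f=b$. Take $\phi$ from Theorem 1. Letting $\rho\to0$ in (4) gives
$$D(P)\ge\frac{S+\sqrt{1-C^2}}{2\omega\cos\phi}\qquad\text{whenever }C<1.\tag{14}$$

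First let $P$ have one resource, with loop delay $1$. For $\omega$ near $\pi/2$ the right side of (14) is $\sin(\omega-\phi)/(\omega\cos\phi)$, which equals $2/\pi$ at $\omega=\pi/2$. So (i) is sharp. Moreover, if $D(P)\le2/\pi$ then the derivative of this expression must vanish at $\omega=\pi/2$, and this forces $\phi=\phi_0$.

Next let $P$ have two resources, with weights $1-\varepsilon,\varepsilon$ and loop delays $0,1$, so that $\bar T=\varepsilon$. Take $\omega$ to attain the infimum defining $c_*$. Then
$$1-C^2=S^2+2\varepsilon(1-\varepsilon)(1-\cos\omega),\qquad S=-\sin\phi+O(\varepsilon).$$
The right side of (14) is therefore of order $\varepsilon^{1/2}$ if $\phi=0$, and otherwise equals $\varepsilon/(c_*\sin2\phi)+O(\varepsilon^2)$. Thus if $D\le\bar T/c$ on these profiles, then $c\le c_*\sin2\phi$.

Applied to $D=\bar T/c$ this gives $c\le c_*$. Applied to $D=\min(2T^{\max}/\pi,\bar T/c)$, for which $\phi=\phi_0$, it gives $c\le c_0$. □

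The rules $2T^{\max}/\pi$ and $\bar T/c_*$ are both safe, but their minimum is not, since $c_*>c_0$. Hence there is no least safe rule. The unstable networks of Theorem 2 remain unstable, and still satisfy their conditions, if their zero delays are replaced by small positive ones.

### Discrete time

The lagged systems of [1] run in discrete time. The delays are integers, and the left side of (3) is replaced by $v_r[t+1]-v_r[t]$.

**Theorem 3** *The discrete time version of (3) is exponentially stable if $a_r+G_r(\bar T_r+1)<c_*$ for all $r$. The constant cannot be increased, even when $f=b$.*

Proof. Keep the $a_r$ fixed and scale the $\kappa_r$ down to zero. The hypothesis is preserved, and at the end the eigenvalues are $0$ and $1-a_r$, all inside the unit circle. So it is enough to exclude an eigenvalue $e^{i\omega}$ with $0\le\omega\le\pi$.

The case $\omega=0$ is excluded because $F(0)$ is positive definite. For $\omega>0$, formulae (6) and (7) apply with $u=(e^{i\omega}-1+a)/G$. Take $\phi=(\pi-\omega)/4$ and $\psi=\phi+\omega$. Then
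$$\begin{aligned}G\operatorname{Re}\,e^{-i\psi}(2u\cos\phi+e^{i\phi}h)={}&2\sin\tfrac\omega2+2\sin^2\tfrac\omega2+a\big(\cos\omega-\sin\tfrac\omega2\big)\\&+G\sum_k\gamma_k\cos\omega(T_k+1).\end{aligned}$$
On $[0,\pi/2]$ we have $\sin t+\sin^2t\ge t-t^3/6+4t^2/\pi^2\ge t$. Using also $\cos\theta\ge1-\theta/c_*$, we see that the right side is at least
$$G+\omega\big(1-(a+G(\bar T+1))/c_*\big)>G.$$
Thus (8) is strict for every route, with a common $\phi$, and the characteristic matrix is non-singular.

For sharpness, let $c>c_*$ and take from Theorem 2 an unstable network with $f=b$ and $G_r\bar T_r<c$. Multiply its gains by $\delta$, and replace each delay $d$ by $\lfloor d/\delta\rfloor$. For small $\delta$ the discrete condition holds with the constant $c$. The characteristic matrix at $e^{\delta z}$ tends to $F(z)$ locally uniformly, so by Hurwitz's theorem the discrete system is unstable. □

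In particular, the matrix $L$ of [1, equation (29)] has spectral radius less than one if, for every route,
$$\kappa_r\sum_{j\in r}\Big(\mu_j+y_jp_j'\,\big(2d(j,r)+1\big)\Big)<1.38 .$$

## Global stability

The angle $\pi/4$ in Theorem 2(ii) corresponds to the multiplier $z^{1/2}$ in the proof of Theorem 1. In the time domain this is a derivative of order one half. We show that it is compatible with every nonlinearity in (1) and (2).

### A derivative of order one half

Consider jointly stationary real processes that are bounded and have continuously differentiable paths with uniformly bounded derivatives. Write $\langle u,v\rangle=\mathbb E[u(0)v(0)]$, and let $\sigma_u$ be the spectral measure of $u$. Define
$$\mathcal Du(t)=\frac1{\sqrt{2\pi}}\int_0^\infty\big(u(t)-u(t-\tau)\big)\,\tau^{-3/2}\,d\tau,\qquad [u]^2=\int|\omega|^{1/2}\sigma_u(d\omega).$$
The operator $\mathcal D$ commutes with time shifts and has symbol $|\omega|^{1/2}(1+i\operatorname{sgn}\omega)$. By the spectral theorem $[\,\cdot\,]$ is a seminorm, and
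$$\langle u,\mathcal Du\rangle=[u]^2,\qquad|\langle u,\mathcal Dv\rangle|\le\sqrt2\,[u][v],\qquad\langle\dot u,\mathcal Du\rangle=\int|\omega|^{3/2}\sigma_u(d\omega).\tag{15}$$

**Lemma 3** *Let $v=\chi(u)$, where $\chi$ is continuously differentiable and non-decreasing on a compact interval containing the values of $u$. Then $\langle v,\mathcal Du\rangle\ge0$ and $\langle\dot v,\mathcal Du\rangle\ge0$.*

Proof. Let $X$ be a primitive of $\chi$. By convexity and stationarity, for every real $\tau$,
$$k(\tau):=\mathbb E\big[v(0)(u(0)-u(-\tau))\big]\ge\mathbb E\big[X(u(0))-X(u(-\tau))\big]=0.$$
This is the inequality of Zames and Falb [17], and it gives the first assertion.

Stationarity also gives $k'(\tau)=-\mathbb E[\dot v(0)u(-\tau)]$. Since $k$ has a minimum at zero, $k'(0)=0$. Hence $k'(\tau)=\mathbb E[\dot v(0)(u(0)-u(-\tau))]$, which is $O(\tau)$. Thus $k$ is bounded and is $O(\tau^2)$ near zero, and integration by parts gives
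$$\sqrt{2\pi}\,\langle\dot v,\mathcal Du\rangle=\int_0^\infty k'(\tau)\tau^{-3/2}d\tau=\frac32\int_0^\infty k(\tau)\tau^{-5/2}d\tau\ge0.\qquad\square$$

### Convergence

For the primal algorithm, fix a box $\prod_r[\underline x_r,\bar x_r]$ with positive endpoints that contains the equilibrium. Let $\underline y_j$ and $\bar y_j$ be the corresponding loads, and let $L_j$ bound $p_j'$ on $[\underline y_j,\bar y_j]$. For the dual algorithm, fix such a box $\prod_j[\underline\mu_j,\bar\mu_j]$, and put $\bar x_r=w_r/\sum_{j\in r}\underline\mu_j$.

**Theorem 4** *Suppose that, for the primal or the dual algorithm respectively,*
$$\kappa_r\sum_{j\in r}\bar y_jL_jT_{jr}<c_*\ \text{ for all }r,\qquad\text{or}\qquad\frac{\kappa_j}{\underline\mu_j}\sum_{r:j\in r}\bar x_rT_{jr}<c_*\ \text{ for all }j.\tag{16}$$
*Then the equilibrium is locally exponentially stable, and it attracts every trajectory whose distance from the box tends to zero.*

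Proof. Both algorithms have the form
$$\frac d{dt}\Psi_r(x_r(t))=-\kappa_r\Big(H_r(x_r(t))+\sum_{j\in r}\mu_j(t-b_{jr})\Big),\qquad\mu_j(t)=p_j(y_j(t)),\tag{17}$$
where $y_j(t)=\sum_{s:j\in s}x_s(t-f_{js})$. On the box we have $H_r'>0$, $0\le p_j'\le L_j$ and $\Psi_r'\ge1/m_r$, for certain weights $m_r>0$.

For (1), take $\Psi_r=\log$, $H_r(x)=-w_r/x$ and $m_r=\bar x_r$. For (2), interchange routes and resources, and take $\Psi_j(\mu)=\mu/\underline\mu_j$, $H_j=q_j$, $m_j=\underline\mu_j$, gain $\kappa_j/\underline\mu_j$ and $p_r(\lambda)=-w_r/\lambda$. In the notation of (17), and with $M_j=\sum_{r:j\in r}m_r$, condition (16) becomes in both cases
$$\kappa_r\sum_{j\in r}M_jL_jT_{jr}<c_*.\tag{18}$$
Increasing each $L_j$ slightly, we may assume that $p_j'<L_j$.

Linearize (17), writing the deviation of $x_r$ as $m_rv_r$. The result is a system (3) with rates $m_r$, with $g_j=M_jp_j'$, and with gains $\kappa_r/(m_r\Psi_r')\le\kappa_r$. The linear stability proved in Theorem 2(ii) therefore gives local exponential stability.

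Now take a trajectory that approaches the box. It is eventually Lipschitz. Let $\Omega$ be the set of locally uniform limits of its shifts $x(t_n+\cdot)$ as $t_n\to\infty$. This set is non-empty, compact and invariant under shifts, and it consists of solutions of (17) that lie in the box for all real $t$. By the Krylov–Bogolyubov theorem it carries a shift-invariant probability measure, under which $x$ is a stationary process. We shall show that this process is constant.

Put $Q_r=\int|\omega|^{3/2}\sigma_{x_r}(d\omega)$, and take the inner product of (17) with $\mathcal Dx_r$. Apply Lemma 3 to the non-decreasing functions $\Psi_r(x)-x/m_r$ and $H_r(x)$, and use (15). After shifting time and summing over routes we obtain
$$\sum_r\frac{Q_r}{\kappa_rm_r}\le-\sum_j\langle\mu_j,\mathcal D(y_j+e_j)\rangle,\qquad e_j(t)=\sum_{r:j\in r}\big(x_r(t+b_{jr})-x_r(t-f_{jr})\big).\tag{19}$$

Since $0\le p_j'<L_j$, the price $\mu_j$ is a continuously differentiable, non-decreasing function of $y_j-\mu_j/L_j$. Lemma 3 and (15) therefore give $\langle\mu_j,\mathcal Dy_j\rangle\ge[\mu_j]^2/L_j$. Hence
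$$-\langle\mu_j,\mathcal D(y_j+e_j)\rangle\le-\frac{[\mu_j]^2}{L_j}+\sqrt2\,[\mu_j][e_j]\le\frac{L_j}2[e_j]^2.$$
By the Cauchy–Schwarz inequality and the definition of $c_*$,
$$[e_j]^2\le M_j\sum_{r:j\in r}\frac1{m_r}\int2(1-\cos\omega T_{jr})\,|\omega|^{1/2}\sigma_{x_r}(d\omega)\le\frac{2M_j}{c_*}\sum_{r:j\in r}\frac{T_{jr}Q_r}{m_r}.$$
Substituting in (19), we find that
$$\sum_r\frac{Q_r}{m_r}\Big(\frac1{\kappa_r}-\frac1{c_*}\sum_{j\in r}M_jL_jT_{jr}\Big)\le0.$$

By (18) every $Q_r$ is zero. The spectral measures are thus concentrated at the origin, and almost every path is constant. A constant solution is the equilibrium, which therefore belongs to $\Omega$. So the trajectory comes arbitrarily close to the equilibrium over an interval longer than all the lags, and local stability completes the proof. □

As the box shrinks to the equilibrium, (16) reduces to (5). By Theorem 2, the constant in Theorem 4 cannot be increased.

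For the primal algorithm there is an explicit box that every trajectory approaches.

**Corollary** *Let $\hat x_r$ solve $\hat x_r\sum_{j\in r}p_j(\hat x_r)=w_r$. Put $\bar x_r=\hat x_r+\kappa_rw_r\max_{j\in r}T_{jr}$, and let $L_j$ bound $p_j'$ on $[0,\bar y_j]$. If the first condition in (16) holds, then every trajectory of (1) with positive initial data converges to the equilibrium.*

Proof. Rates stay positive, and $\dot x_r\le\kappa_rw_r$. Suppose that $t$ exceeds all the lags and that $x_r(t)\ge\bar x_r+\delta$, where $\delta>0$. Then $x_r(t-T_{jr})\ge\hat x_r$ for each $j\in r$, so $\sum_{j\in r}\mu_j(t-b_{jr})\ge w_r/\hat x_r$ and $\dot x_r(t)\le-\kappa_rw_r\delta/\hat x_r$. Hence $\limsup x_r(t)\le\bar x_r$.

It follows from (1) that $\liminf x_r(t)\ge w_r/\sum_{j\in r}p_j(\bar y_j)>0$. These bounds define a box that every trajectory approaches. It contains the equilibrium, which is itself a trajectory, and Theorem 4 applies. □

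## An example

Four resources and four routes are enough to come close to $c_*$. Number the resources $0,1,2,3$, and let routes $1,\dots,4$ be
$$\{0,1\},\qquad\{0,2,3\},\qquad\{1,2\},\qquad\{1,3\}.$$
The only delay is $f=b=d$, between route 1 and resource 0. In (3) take $x_1=g_0=1$ and $\kappa_1=\kappa$. For the other routes take $x_r=\varepsilon$ and $\kappa_r=\varepsilon^{-2}$, and for the other resources take $g_j=y_j/\varepsilon$. Let every $a_r=\varepsilon$. Then $G_1\bar T_1=2\kappa d$, and the other routes have no delay.

As $\varepsilon\to0$, resources 1, 2 and 3 hold their loads fixed. This confines the rate deviations $x_rv_r$ to multiples of $(1,\frac12,-\frac12,-\frac12)$. The limiting argument of Lemma 2, applied to the matrix indexed by routes, gives the characteristic equation
$$z+\kappa\big(e^{-zd}+\tfrac12\big)^2=0.$$
It has a root $z=i\theta/d$ when $\sin\theta-\cos\theta=\frac12$ and $2\kappa d=\theta/\sin^2\theta$. The first solution is $\theta=1.1467\ldots$, which gives
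$$2\kappa d=1.3804\ldots$$
At this root $\operatorname{Re}(d\kappa/dz)=2\kappa d\operatorname{Re}(1+e^{i\theta}/2)^{-1}>0$. So for slightly larger gains, and small $\varepsilon$, the network is unstable.

The mechanism is visible in the square. Route 1 reaches resource 0 twice: late by its own traffic, and at once by displacing traffic on route 2. The price signal returns along the same two paths, and the four combinations interfere.

## Concluding remarks

With direct feedback, the single round-trip condition gives way to a family of conditions indexed by an angle. For the linearized algorithms we have shown that this family accounts for every safe rule that is local, independent of the unit of time, and unrestricted at zero delay. Rules that are safe separately need not be safe together, so a network that mixes two generations of controllers needs a common angle.

Some questions remain. Our unstable networks use widely separated gains and delays, and larger constants may be available when those ratios are bounded, or when delays must come from the geometry of a physical network. The nonlinear theorem treats only the mean-delay rule, and we have not determined whether the sharper rules (4) have nonlinear counterparts. Finally, the box in the Corollary can be much larger than the equilibrium when many routes share a resource, and better a priori bounds would feed directly into Theorem 4.

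## References

[1] Kelly FP, Maulloo AK and Tan DKH (1998). Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, **49**, 237–252.

[2] Johari R and Tan DKH (2001). End-to-end congestion control for the Internet: delays and stability. *IEEE/ACM Transactions on Networking*, **9**, 818–832.

[3] Massoulié L (2002). Stability of distributed congestion control with heterogeneous feedback delays. *IEEE Transactions on Automatic Control*, **47**, 895–902.

[4] Vinnicombe G (2000). On the stability of end-to-end congestion control for the Internet. Technical report CUED/F-INFENG/TR.398, University of Cambridge.

[5] Paganini F, Doyle J and Low S (2001). Scalable laws for stable network congestion control. In *Proc. 40th IEEE Conference on Decision and Control*.

[6] Kelly FP (2003). Fairness and stability of end-to-end congestion control. *European Journal of Control*, **9**, 159–176.

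[7] Jiang J and Jain R (2007). Analysis of backward congestion notification (BCN) for Ethernet in datacenter applications. In *Proc. IEEE INFOCOM*.

[8] Jiang W, Ren F, Wu Y, Lin C and Stojmenovic I (2014). Analysis of backward congestion notification with delay for enhanced Ethernet networks. *IEEE Transactions on Computers*, **63**.

[9] Low SH and Lapsley DE (1999). Optimization flow control I: basic algorithm and convergence. *IEEE/ACM Transactions on Networking*, **7**, 861–874.

[10] Ying L, Dullerud GE and Srikant R (2006). Global stability of Internet congestion controllers with heterogeneous delays. *IEEE/ACM Transactions on Networking*, **14**, 579–591.

[11] Papachristodoulou A and Peet MM (2008). Global stability analysis of primal Internet congestion control schemes with heterogeneous delays. In *Proc. 17th IFAC World Congress*.

[12] Lestas I and Vinnicombe G (2006). Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems. *IEEE Transactions on Automatic Control*, **51**, 1613–1625.

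[13] Lestas I and Vinnicombe G (2007). Scalable robust stability for nonsymmetric heterogeneous networks. *Automatica*, **43**, 714–723.

[14] Pates R and Vinnicombe G (2017). Scalable design of heterogeneous networks. *IEEE Transactions on Automatic Control*, **62**, 2318–2333.

[15] Pates R and Mallada E (2016). Decentralized robust inverter-based control in power systems. arXiv:1612.05812.

[16] Ringh A, Mao X, Chen W, Qiu L and Khong SZ (2022). Gain and phase type multipliers for feedback robustness. arXiv:2203.11837.

[17] Zames G and Falb PL (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, **6**, 89–108.

[18] Hale JK and Verduyn Lunel SM (1993). *Introduction to Functional Differential Equations*. Springer, New York.
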